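# Power Cost Reduction in Distributed Data Centers: An Additive Backlog Penalty for the Slow Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study distributed data centers in which servers can be switched only once every $T$ slots, power prices change every $T_1\le T$ slots, and the load is strictly inside the capacity region. The guarantee of Yao, Huang, Sharma, Golubchik and Neely for their SAVE algorithm needs an average backlog of order $T/\delta$ to bring the power cost within $\delta$ of its minimum. For i.i.d. arrivals and prices, with servers activated before the coming prices are seen, we give an algorithm that uses the same statistical information and needs only $O(T_1/\delta+T)$. This order is optimal in the worst case. In the same setting, any policy that switches servers every $T_1$ slots can be converted into one that switches every $T$ slots, with exactly the same cost and $O(T)$ extra backlog. For each system with nonsingular arrival covariance, and all but at most two values of $\delta>0$, we determine whether the least backlog is $\Theta(T)$, $\Theta(\sqrt T)$ or bounded as $T$ grows. For arrivals and prices driven by a fixed finite ergodic Markov chain, a policy that knows the statistics achieves $O(1/\delta+T)$.

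**Index Terms**—Power management, data center, two-time-scale control, stochastic optimization, lower bounds

## 1 Introduction

An operator of several data centers can lower its electricity bill by scaling server speeds, by putting servers to sleep, and by moving work to places and times where power is cheap. These controls do not act equally fast. Speeds can change in every time slot, whereas the set of active servers has to be kept for a frame of $T$ slots. It is therefore important to know how much delay a long frame causes.

Yao et al. [1] formulated this problem and proposed the SAVE algorithm, which bases all decisions in a frame on the backlogs at its start. Their main result [1, Theorem 2] bounds the average cost and backlog in terms of a control parameter $V$ and a capacity slack $\epsilon$:

$$f_{av}\le f^*+\frac{B_2}{V},\qquad \text{backlog}\le\frac{B_2+Vf_{max}}{\epsilon}.\tag{1}$$

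Here $B_2\ge (T+1)B_1/2$, where $B_1$ is a single-slot drift constant. Thus (1) certifies a cost gap $\delta$ only at a backlog of order $T/\delta$. The frame length *multiplies* the delay, and the experiments in [1] use frames of up to 1,080 slots.

We show that the frame length need only be *added*. The contributions below concern the i.i.d. model of Section 2 unless stated otherwise.

- We design an algorithm, CARRY, whose cost gap is at most $B/V$ with $B$ independent of $T$. The frame length enters its backlog bound only through an additive term $4ST$, where $S$ is the total service capacity. This gives backlog $O(T_1/\delta+T)$ (see Sections 3 and 4.2).
- We obtain backlog $O(1/\delta+T)$ under finite ergodic Markov dynamics with known statistics, even when activation decisions may use the current price (see Section 4.3).
- We prove a matching worst-case lower bound for all policies. We also show that SAVE itself does not satisfy the new guarantee (see Section 5.1).
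- We convert any policy with frame length $T_1$ into one with frame length $T$, at the same cost and with $O(T)$ extra backlog. Hence the whole optimal trade-off curve of every system moves by at most $O(T)$ (see Section 5.2).
- For nonsingular arrival covariance, we identify two thresholds on $\delta$ that separate $\Theta(T)$, $\Theta(\sqrt T)$ and bounded backlog (see Section 5.3).

## 2 Problem Formulation

We use the model of [1]. There are $M$ data centers, each with a front end and a back-end cluster. Slots are grouped into *blocks* of $T_1$ slots and *frames* of $T=cT_1$ slots, where $c$ is a positive integer.

### 2.1 The Workload and Server Operation Model

The arrival vectors $\boldsymbol A(t)\in[0,A_{max}]^M$ are i.i.d. with mean $\boldsymbol\lambda$. In each slot, front end $i$ picks routing rates $\boldsymbol\mu_i(t)$ from a compact set $\mathcal R_i\subset\mathbb R_+^M$ on which $\sum_j\mu_{ij}\le\mu_{max}$. Cluster $j$ runs $n_j(t)\in\{N^j_{min},\dots,N_j\}$ servers at speed $b_j(t)\in[0,b_{max}]$. The *configuration* $\boldsymbol n(t)$ must be constant on each frame. Put $S_j=N_jb_{max}>0$ and $S=\sum_jS_j$.

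The queues start empty and obey

$$Q_i^F(t+1)=\Big[Q_i^F(t)-\sum_j\mu_{ij}(t)\Big]^++A_i(t),\tag{2}$$

$$Q_j^B(t+1)=\big[Q_j^B(t)-n_j(t)b_j(t)\big]^++\sum_i\tilde\mu_{ij}(t).\tag{3}$$

The amounts actually moved satisfy $0\le\tilde\mu_{ij}\le\mu_{ij}$ and $\sum_j\tilde\mu_{ij}=\min\{Q_i^F,\sum_j\mu_{ij}\}$. We write $W(t)$ for the sum of all $2M$ backlogs.

### 2.2 The Cost Model

The price vector $\boldsymbol p(t)\ge0$ takes values in a finite set $\mathcal P$. It is constant on each block, i.i.d. across blocks and independent of the arrivals. Its $j$th coordinate has law $\pi_j$. The cost of a slot is $\sum_jp_j(t)P_j(n_j(t),b_j(t))\le f_{max}$. The power functions $P_j\ge0$ are continuous in the speed and need not be convex.

A *mode* of cluster $j$ is a server count $n$ together with a speed $\beta(p)$ for each price $p$. Its rate and cost are

$$s=n\sum_p\pi_j(p)\beta(p),\qquad g=\sum_p\pi_j(p)\,p\,P_j(n,\beta(p)).$$

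The pairs $(s,g)$ form a compact set. For $r\in[0,S_j]$, let $F_j(r)$ be the least $g$ such that $(r,g)$ lies in its convex hull. The function $F_j$ is convex.

### 2.3 The Power Cost Minimization Problem

Policies may be randomized and history dependent. Let $f_{av}$ and $\overline Q$ be the upper limits of the time averages of the expected cost and of $\mathbb E W(t)$. A policy is *stable* if $\overline Q<\infty$.

We assume throughout that there are $\epsilon>0$ and $\boldsymbol x_i^\epsilon\in\operatorname{conv}\mathcal R_i$ with

$$\sum_jx^\epsilon_{ij}\ge\lambda_i+\epsilon,\qquad\sum_ix^\epsilon_{ij}\le S_j-\epsilon\qquad\text{for all }i,j.\tag{4}$$

Let $f^*$ be the value of the static program

$$\min\sum_jF_j(r_j)\quad\text{s.t.}\quad\boldsymbol x_i\in\operatorname{conv}\mathcal R_i,\quad\sum_jx_{ij}\ge\lambda_i,\quad\sum_ix_{ij}\le r_j\le S_j.\tag{5}$$

**Lemma 1.** *Under any stable policy, $\mathbb EW(t)/t\to0$, and the lower limit of the time average expected cost is at least $f^*$.*

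**Proof.** The total backlog falls by at most $S$ per slot. If $\mathbb EW(t)\ge at$ with $0<a\le S$, then $\sum_{\tau\le2t}\mathbb EW(\tau)\ge a^2t^2/(2S)$. Stability rules this out for large $t$.

The count $n_j(t)$ is independent of $p_j(t)$ (see Section 2.4). Given $n_j(t)=n$, draw each $\beta(p)$ from the conditional law of $b_j(t)$ given $n$ and $p_j(t)=p$. This random mode has the same expected offered service and cost as cluster $j$ in slot $t$. Hence that pair of expectations lies in the convex hull defining $F_j$.

Average these pairs and $\mathbb E\tilde\mu_{ij}$ over time. By (2), (3) and $\mathbb EW(t)/t\to0$, every limit point gives a feasible point of (5), and its cost is at least the objective there. □

Lemma 1 and Theorem 1 below show that $f^*$ is the minimum average cost of [1], for every $T$. Define the optimal trade-off

$$Q_T^*(\delta)=\inf\{\overline Q:\text{ policies with frame length }T\text{ and }f_{av}\le f^*+\delta\}.$$

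### 2.4 Model Discussion

We make three conventions explicit.

First, the configuration of a frame is chosen before that frame's prices and arrivals are seen. This is how SAVE chooses it [1, eqs. (6), (9)]. Speeds and routing may use current observations. Section 4.3 allows activation to use the current price as well.

Second, a link may carry less than its allotted rate, so each $\mathcal R_i$ is closed downward in $\mathbb R_+^M$.

Third, (4) measures slack at every queue. The hypothesis in [1] is that $\boldsymbol\lambda+\epsilon'\boldsymbol1$ lies in the capacity region. Scaling a routing that supports this vector by $1-\epsilon'/(2\mu_{max})$ gives (4) with $\epsilon=\frac{\epsilon'}2\min\{1,\min_jS_j/\mu_{max}\}$. This conversion involves neither $T$ nor $V$.

## 3 The CARRY Algorithm

CARRY plans a service rate in every slot, as if servers could be switched at will. It delivers the planned service in later frames and carries the undelivered part forward.

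### 3.1 CARRY's Control Actions

Cluster $j$ keeps a virtual queue $Z_j$ and a carry $u_j\in[0,S_j]$. Initially $Z_j(0)=0$ and $u_j(-1)=\bar r_j(-1)=0$. Ties are broken by a fixed rule.

- *Front-end routing.* In each slot, choose $\boldsymbol\mu_i(t)\in\mathcal R_i$ to maximize $\sum_j\mu_{ij}[Q_i^F(t)-Z_j(t)]$.
- *Planning.* In each slot, choose $r_j(t)\in[0,S_j]$ to minimize $VF_j(r)-Z_j(t)r$. Let $\bar r_j(k)$ be the average of $r_j(t)$ over frame $k$.
- *Back-end server management.* At time $kT$, put $z=[u_j(k-1)+\bar r_j(k-1)]/2$. Write $(z,F_j(z))$ as a convex combination of the rate–cost pairs of two modes, and run the mode of larger weight for the whole frame. Denote its rate and cost by $s_j(k)$ and $g_j(k)$, and set $u_j(k)=2z-s_j(k)$.
- *Queue update.* In the last slot of frame $k$, let $\xi_j(t)$ be $Ts_j(k)$ minus the total service offered by cluster $j$ in that frame. In other slots, let $\xi_j(t)=0$. Set

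$$Z_j(t+1)=[Z_j(t)-r_j(t)+\xi_j(t)]^++\sum_i\mu_{ij}(t).\tag{6}$$

### 3.2 Implementing the Algorithm

Like SAVE, CARRY uses the price marginals $\pi_j$ and no arrival statistics. The planning step amounts to minimizing $Vg-Z_js$ over modes, which is the computation in [1, eq. (9)]. The two modes in the third step can be taken as the endpoints of the maximal linear piece of $F_j$ containing $z$, which may be a single point.

## 4 CARRY: Design and Performance Analysis

Freezing the backlogs for a frame produces a drift error of order $T^2$ per frame, which is the source of $B_2$ in (1). CARRY keeps the predictable part of this error out of the Lyapunov function and stores it in the carry. Only the price noise $\xi_j$ enters (6), and its variance is of order $TT_1$ per frame.

### 4.1 Algorithm Design

The first lemma is a standard consequence of Lindley's recursion.

**Lemma 2.** *Let $q(t+1)=[q(t)-y(t)]^++a(t)$, with $q(0)=0$, $a\ge0$ and $y$ real. Define $q'$ in the same way from $a'$ and $y'$. Suppose that over every interval of slots the sum of $a-a'$ is at most $D_1\ge0$ and the sum of $y'-y$ is at most $D_2\ge0$. Then $q(t)\le q'(t)+D_1+D_2$.*

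**Proof.** By induction, for $t\ge1$,

$$q(t)=\max_{0\le v<t}\Big\{\sum_{\tau=v}^{t-1}a(\tau)-\sum_{\tau=v+1}^{t-1}y(\tau)\Big\}.\tag{7}$$

Compare the two maxima term by term. □

The next lemma shows that rounding a plan to a single mode loses neither service nor cost.

**Lemma 3.** *Let $X\subset\mathbb R^d\times\mathbb R$ be compact, let $\mathcal C$ be the projection of $\operatorname{conv}X$ onto $\mathbb R^d$, and put $F(z)=\min\{g:(z,g)\in\operatorname{conv}X\}$. For all $u,y\in\mathcal C$ there are $(s,g)\in X$ and $u'\in\mathcal C$ with*

$$s+du'=y+du,\qquad g+dF(u')\le F(y)+dF(u).\tag{8}$$

**Proof.** Put $z=(y+du)/(d+1)$. The point $(z,F(z))$ lies on a supporting hyperplane of $\operatorname{conv}X$. By Carathéodory's theorem in that hyperplane, it is a convex combination of at most $d+1$ points of $X$. One of them, $(s,g)$, has weight at least $1/(d+1)$. Therefore

$$(u',g')=\frac{(d+1)(z,F(z))-(s,g)}{d}\in\operatorname{conv}X.$$

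Thus $g+dF(u')\le g+dg'=(d+1)F(z)$, and convexity of $F$ gives (8). □

CARRY's server management step is this construction with $d=1$. In particular, it is well defined.

**Lemma 4.** *Let $B_1=MA_{max}^2+\sum_jS_j^2+(M^2+M)\mu_{max}^2$ as in [1], and let*

$$B=B_1+\frac{T_1-1}{8}\sum_jS_j^2.$$

*For all fixed $\boldsymbol x_i\in\operatorname{conv}\mathcal R_i$ and $r'_j\in[0,S_j]$, and all $t$, CARRY satisfies*

$$\begin{aligned}V\sum_{\tau<t}\sum_j\mathbb EF_j(r_j(\tau))\le{}&Bt+Vt\sum_jF_j(r'_j)+\sum_{\tau<t}\sum_i\mathbb EQ_i^F(\tau)\Big(\lambda_i-\sum_jx_{ij}\Big)\\&+\sum_{\tau<t}\sum_j\mathbb EZ_j(\tau)\Big(\sum_ix_{ij}-r'_j\Big).\end{aligned}\tag{9}$$

**Proof.** Let $L=\frac12\sum_i(Q_i^F)^2+\frac12\sum_jZ_j^2$ and $a_j=\sum_i\mu_{ij}$. Omitting the argument $\tau$ on the right, (2) and (6) give

$$Q_i^F(\tau+1)^2\le(Q_i^F)^2+A_{max}^2+\mu_{max}^2+2Q_i^F\Big(A_i-\sum_j\mu_{ij}\Big),$$

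$$Z_j(\tau+1)^2\le(Z_j+a_j-r_j+\xi_j)^2+a_j^2.$$

Throughout frame $k$, the quantities $Z_j,a_j,r_j$ and the mode are determined by the arrivals and by the prices of earlier frames. Conditionally on these, the value of $\xi_j$ in the last slot is a sum of $c$ independent centered terms, each ranging over an interval of length at most $T_1S_j$. Its cross term therefore has mean zero, and $\mathbb E\xi_j^2\le TT_1S_j^2/4$. At most $t/T$ such slots precede $t$.

We also have $(a_j-r_j)^2\le a_j^2+S_j^2$ and $\sum_ja_j^2\le M^2\mu_{max}^2$. Summing over slots and using $L(t)\ge0=L(0)$ yields

$$0\le Bt+\sum_{\tau<t}\mathbb E\Big[\sum_iQ_i^F\lambda_i-\sum_{i,j}\mu_{ij}(Q_i^F-Z_j)-\sum_jZ_jr_j\Big].$$

Add the left side of (9) to both sides. CARRY minimizes each resulting summand over $\boldsymbol\mu_i\in\operatorname{conv}\mathcal R_i$ and $r_j\in[0,S_j]$. Substituting $\boldsymbol x_i$ and $r_j'$ gives (9). □

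### 4.2 Performance Bounds

**Theorem 1 (Performance of CARRY).** *In the model of Section 2, for every $V>0$ and every frame length $T$,*

$$f_{av}\le f^*+\frac BV,\qquad\overline Q\le\frac{B+Vf_{max}}{\epsilon}+4ST.\tag{10}$$

*The constant $B$ does not depend on $T$. Taking $V=B/\delta$ gives $Q_T^*(\delta)=O(T_1/\delta+T)$ for $0<\delta\le1$.*

**Proof.** *Cost.* Apply (9) to an optimal solution of (5). The queue terms are nonpositive, so the time average of $\sum_j\mathbb EF_j(r_j(\tau))$ is at most $f^*+B/V$. By (8),

$$g_j(k)+F_j(u_j(k))\le F_j(\bar r_j(k-1))+F_j(u_j(k-1)).$$

Summing over frames and applying Jensen's inequality within each frame gives

$$T\sum_{l\le k}g_j(l)\le2TF_j(0)+\sum_{\tau<kT}F_j(r_j(\tau)).$$

The expected real cost of frame $l$ is $T\sum_j\mathbb Eg_j(l)$. This proves the cost bound.

*Backlog.* Apply (9) with $\boldsymbol x=\boldsymbol x^\epsilon$ and $r_j'=S_j$. By (4), the time average of $\mathbb E[\sum_iQ_i^F+\sum_jZ_j]$ is at most $(B+Vf_{max})/\epsilon$.

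It remains to compare $Q_j^B$ with $Z_j$. Let $D(t)=\sum_{\tau<t}[r_j(\tau)-\xi_j(\tau)-n_j(\tau)b_j(\tau)]$. The definition of $\xi_j$ and the equality in (8) give

$$D(kT)=T\sum_{l<k}[\bar r_j(l)-s_j(l)]=T[s_j(k)+u_j(k)]\in[0,2TS_j].$$

For $kT\le t<(k+1)T$ we have $|D(t)-D(kT)|\le TS_j$. Hence $D$ stays in $[-TS_j,3TS_j]$. Since $\tilde\mu_{ij}\le\mu_{ij}$, Lemma 2 applied to (3) and (6) gives $Q_j^B(t)\le Z_j(t)+4TS_j$. Sum over $j$. □

To compare (10) with (1), note that $B\le B_2$. Also $\epsilon\le S_j$ for every $j$, so $4ST\le8B_2/\epsilon$. The backlog in [1] is sampled at frame starts, which adds at most $ST/2$ to our bound. At equal $V$ and $\epsilon$, the backlog bound is thus at most an absolute constant times that in (1), while the cost gap is smaller by a factor of order $T/T_1$.

SAVE holds its routing fixed during a frame. The gain survives this restriction.

**Corollary 1.** *There is a version of CARRY that fixes the routing rates and modes at the start of each frame and satisfies (10) with $M(M+1)^2\mu_{max}T$ added to the backlog bound.*

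**Proof.** Run CARRY on virtual front-end queues $Y_i$ obeying (2), and call its routing decisions $\boldsymbol\nu_i(t)$. The cost, and the bounds on $Y_i$ and $Z_j$, are as before.

Choose the real routing in frame $k$ by Lemma 3, with $X=\mathcal R_i\times\{0\}$, $d=M$, and $y$ the average of $\boldsymbol\nu_i$ over frame $k-1$. Start with $y=u=0$, and call the new carry $\boldsymbol u_i^F(k)$. For $t=kT+h$ with $0\le h<T$,

$$\sum_{\tau<t}[\boldsymbol\nu_i(\tau)-\boldsymbol\mu_i(\tau)]=MT\boldsymbol u^F_i(k)+(T-h)\boldsymbol\mu_i(kT)+\sum_{\tau=kT}^{t-1}\boldsymbol\nu_i(\tau).$$

This vector is nonnegative, with coordinate sum at most $E=(M+1)T\mu_{max}$. Lemma 2 gives $Q_i^F\le Y_i+E$ and $Q_j^B\le Z_j+4TS_j+ME$. □

### 4.3 Extension to Markov Arrivals and Power Prices

In this subsection only, a finite irreducible aperiodic Markov chain takes one step per block. Its state determines the block's price vector and the law from which the block's bounded arrivals are independently drawn. The controller sees the state before *all* decisions of the block, including activation. Let $\boldsymbol\lambda$ be the stationary arrival rate. The infimum cost $f_T^*$ of stable policies can now depend on $T$.

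**Theorem 2 (Markov Dynamics).** *Assume (4). There is a constant $C$, depending on the system and the chain but not on $T$ or $\delta$, such that for every $T$ and $0<\delta\le1$, some policy that knows the statistics achieves*

$$f_{av}\le f_T^*+\delta,\qquad\overline Q\le C(1/\delta+T).$$

We use the following form of Kingman's bound [2].

**Lemma 5.** *Let $U_0=0$ and $U_{k+1}=[U_k+d_k]^+$. Suppose that $d_k\le-\rho+\chi_k+H_k-H_{k+1}$, where $\rho>0$, $|H_k|\le H$, and the $\chi_k$ are martingale differences with $\mathbb E\chi_k^2\le\sigma^2$. Then the time average of $\mathbb EU_k$ is at most $(\sigma^2+\rho^2)/(2\rho)+2H$.*

**Proof.** Let $U'$ be the same recursion driven by $\chi_k-\rho$. Both sequences are maxima of sums of their most recent increments, so $U_k\le U'_k+2H$. Now sum the inequality $\mathbb E(U'_{k+1})^2\le\mathbb E(U'_k)^2-2\rho\,\mathbb EU'_k+\sigma^2+\rho^2$. □

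We apply the lemma with $d_k$ equal to a queue's offered input minus its offered service in the $k$th frame or block. By (7), the backlog during that period is at most $U_k$ plus the largest possible input of two periods.

**Proof of Theorem 2.** All $O(\cdot)$ constants are independent of $T$ and $\delta$. Let $\omega_k$ be the state at the start of frame $k$. A *joint mode* $m$ assigns a mode to every cluster. Let $s_j(m,\omega)$ and $g(m,\omega)$ be its expected per-slot offered service and total cost over a frame that starts in $\omega$.

By geometric ergodicity, changing $\omega$ changes these quantities by $O(1/T)$, uniformly in $m$. For the same reason, frame totals of arrivals and offered service have conditional variance $O(T)$.

*A static solution.* Repeat the argument of Lemma 1 for a uniformly chosen slot of frame $k$, conditionally on $\omega_k=\omega$. It places the expected services and cost of any policy in the convex hull of the vectors $(\boldsymbol s(m,\omega),g(m,\omega))$.

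Take limit points of time averages, and then limit points along stable policies whose costs tend to $f_T^*$. By Carathéodory's theorem, the limit uses at most $M+2$ joint modes for each $\omega$. Mix in, with weight $\theta\in(0,1]$, the routing $\boldsymbol x^\epsilon$ and the joint mode that runs all servers at full speed.

This gives $\boldsymbol x_i\in\operatorname{conv}\mathcal R_i$ and a probability vector $\kappa$ on $O(1)$ pairs $\zeta=(m,\omega)$, with stationary $\omega$-marginal, such that

$$\kappa\cdot g\le f_T^*+\theta f_{max},\qquad\sum_jx_{ij}\ge\lambda_i+\theta\epsilon,\qquad\sum_ix_{ij}\le\kappa\cdot s_j-\theta\epsilon.\tag{11}$$

*The policy.* In each slot, draw routing vectors independently with means $\boldsymbol x_i$. At the start of frame $k$, draw $\zeta_k$ from $\kappa$ conditioned on the observed $\omega_k$.

Fix $\gamma\in(0,1]$ and put $J=\lceil1/(\gamma T)\rceil$. Each frame receives a label $\zeta'_k$ and runs the joint mode of that label. Let $e_k=\sum_{l<k}(\mathbf 1_{\zeta'_l}-\kappa)$, where $\mathbf 1_\zeta$ is a unit vector.

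- If $e_k(\zeta_k)<J$, set $\zeta_k'=\zeta_k$ and $I_k=0$.
- Otherwise, let $\zeta_k'$ be a minimizer of $e_k(\cdot)$, and set $I_k=1$.

The coordinates of $e_k$ sum to zero and never exceed $J+1$, so $\|e_k\|=O(J)$. When $I_k=1$, we have $e_k(\zeta_k')\le e_k(\zeta_k)-J$. Hence

$$\|e_{k+1}\|^2\le\|e_k\|^2+2+2e_k\cdot(\mathbf 1_{\zeta_k}-\kappa)-2JI_k.\tag{12}$$

*Relabeling is rare.* Let $\mathcal F_k$ be the history through the draw of $\zeta_k$. The chain $(\zeta_k)$, with transition matrix $\Gamma$, converges to $\kappa$ geometrically, uniformly in $T$. Thus $h(\zeta)=\sum_{l\ge0}[\Gamma^l(\zeta,\cdot)-\kappa]$ is $O(1)$. It solves Poisson's equation, which we write as

$$\mathbf 1_{\zeta_k}-\kappa=h(\zeta_k)-h(\zeta_{k+1})+\chi_k,\qquad\chi_k=h(\zeta_{k+1})-\mathbb E[h(\zeta_{k+1})\mid\mathcal F_k].\tag{13}$$

Put $G_k=[\|e_k\|^2/2+e_k\cdot h(\zeta_k)]/J=O(J)$. Substituting (13) into (12) and using $\|e_{k+1}-e_k\|\le\sqrt2$ gives

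$$I_k\le O(1/J)+G_k-G_{k+1}+e_k\cdot\chi_k/J.\tag{14}$$

The last term is a martingale difference of size $O(1)$.

*Cost.* Given $\mathcal F_k$, the expected cost of frame $k$ is $Tg(\zeta_k')+O(I_k)$. The labels have limiting frequencies $\kappa$. By (11) and (14),

$$f_{av}\le f_T^*+\theta f_{max}+O(1/(JT))=f_T^*+O(\theta+\gamma).$$

*Backlog.* For each queue, $d_k-\mathbb E[d_k\mid\mathcal F_k]$ has variance $O(T)$. At cluster $j$, (11) gives

$$\mathbb E[d_k\mid\mathcal F_k]\le-\theta\epsilon T+Ts_j\cdot(e_k-e_{k+1})+O(I_k).$$

At front end $i$, it gives $\mathbb E[d_k\mid\mathcal F_k]\le-\theta\epsilon T+a_i(\zeta_k)$. Here $a_i(\zeta)=O(1)$ is the expected arrival total of the frame minus $T\lambda_i$. Since $\kappa\cdot a_i=0$, we have $a_i(\zeta_k)=a_i\cdot(\mathbf 1_{\zeta_k}-\kappa)$.

Use (14) at the clusters and (13) at the front ends, and recall that $1/J\le\gamma T$. If $\theta$ is a sufficiently large constant multiple of $\gamma$, Lemma 5 applies to every queue with $\rho=\gamma T$, $\sigma^2=O(T)$ and $H=O(JT)$. Therefore $\overline Q=O(1/\gamma+T)$. Finally, take $\gamma$ to be a small enough constant multiple of $\delta$ that $\theta\le1$ and the cost gap is at most $\delta$. □

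## 5 The Price of the Slow Time Scale

We return to the i.i.d. model of Section 2.

### 5.1 Worst-Case Lower Bounds

**Theorem 3 (Optimality of the Order).** *There is a system with two data centers and $\epsilon=1/4$ such that, for all $T_1$, all $T=cT_1$ and all $0<\delta\le1/32$,*

$$Q_T^*(\delta)\ge\frac{T_1}{64\delta}+\frac T{16}.$$

**Proof.** Each center has one server with $b_{max}=1$ and receives work $1/2$ in every slot. Each front end can route only to its own cluster, at a rate of at most 1.

- At center 1 the server is always on, $P_1=b$, and the price is 1 or 3 with equal probability.
- At center 2 the server may sleep, $P_2=n$, and the price is 1.

Each center has minimum cost $1/2$. By Lemma 1, a stable policy with total gap at most $\delta$ has average cost at most $1/2+\delta$ at each center.

Center 2 must then sleep in a long-run expected fraction at least $1/4$ of the frames. After $h$ slots of such a frame, its total backlog is at least $h/2$. It therefore contributes at least $T/16$.

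At center 1, measure work in units of $T_1/2$. Let $w_\ell$ be its total backlog at the start of block $\ell$, and let $y_\ell$ be the service offered at the high price in that block. The cost of a slot is $b+2b\mathbf 1\{p=3\}$, and $b$ averages at least $1/2$. So the long-run average of $\mathbb Ey_\ell$ is at most $\delta$. Moreover,

$$w_{\ell+1}\ge w_\ell+X_\ell-y_\ell,$$

where $X_\ell$ is $+1$ at the high price and $-1$ at the low price, independently of $w_\ell$.

Put $R=1/(8\delta)\ge4$, and define $\psi$ by $\psi(0)=0$ and $\psi'(w)=\min\{w^+/R,1\}$. This function is convex, nondecreasing and 1-Lipschitz. For $0\le w\le R-1$,

$$\tfrac12[\psi(w+1)+\psi(w-1)]-\psi(w)\ge\frac1{4R}=2\delta.$$

Consequently,

$$\mathbb E\psi(w_{\ell+1})-\mathbb E\psi(w_\ell)\ge2\delta\Pr\{w_\ell\le R-1\}-\mathbb Ey_\ell.$$

Average over blocks and use $\mathbb Ew_\ell/\ell\to0$. It follows that $w_\ell>R-1$ in a long-run expected fraction at least $1/2$ of the blocks. The backlog falls by at most one unit within a block, so center 1 contributes at least $T_1(R-2)/4\ge T_1/(64\delta)$. Both contributions bound lower limits, so they add. □

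The gain in Theorem 1 cannot be obtained by a better analysis of SAVE.

**Proposition 1.** *For each $\alpha\ge2$ there is a system with $T_1=1$ on which SAVE, with routing ties resolved by sending nothing, satisfies the following whenever $V\ge4T$:*

$$\overline Q\ge\frac{3V}4,\qquad f_{av}-f^*\ge\frac1{12}\min\Big\{\Big(\frac{2T}{\alpha V}\Big)^{\alpha/(\alpha-1)},\,2^{-\alpha}\Big\}.$$

*In this range of $V$, a small gap $\delta$ thus requires backlog $\Omega(T\delta^{-1+1/\alpha})$.*

**Proof.** Take $M=1$, price 1, $A\equiv1/4$, $\mathcal R=[0,3]$, $n\in\{0,1\}$, $b_{max}=1$ and $P(n,b)=n(b+|b-\frac12|^\alpha)$. Then $f^*=1/4$.

SAVE decides from the backlogs at the start of the frame. It routes at rate 3 if $Q^F>Q^B$, and at rate 0 otherwise. It chooses $(n,b)$ to minimize $VP(n,b)-Q^Bnb$. Hence it sleeps if $Q^B<V$, and if $Q^B>V$ it runs at speed

$$b=\tfrac12+\min\Big\{\Big(\frac{Q^B-V}{\alpha V}\Big)^{1/(\alpha-1)},\tfrac12\Big\}.$$

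SAVE is stable [1, Theorem 2], so some frame starts with $Q^B\ge V$. From then on, $Q^B\ge V-T\ge\max\{3T,3V/4\}$ at all times. Every later frame that routes therefore moves exactly $3T$ work and ends with $Q^B\ge V+2T$. By conservation of work, these frames have frequency $1/12$.

The term $nb$ of the cost averages at least $1/4$. In each frame that follows a routing frame, the term $n|b-\frac12|^\alpha$ is at least the stated minimum. □

### 5.2 Converting an Arbitrary Policy

Particular systems can have trade-offs much better than $1/\delta$. The additive penalty applies to all of them. Let $K$ be the number of configurations.

**Theorem 4 (Exact Conversion).** *For every policy $\Pi$ with frame length $T_1$ and every $T=cT_1$, there is a policy with frame length $T$ that has the same $f_{av}$ and satisfies $\overline Q\le\overline Q^{\,\Pi}+C_0T$, where $C_0=K(MA_{max}+3|\mathcal P|S)$. It uses $\Pi$ as a black box and needs no further statistics. Consequently, for all $\delta\ge0$,*

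$$Q_{T_1}^*(\delta)\le Q_T^*(\delta)\le Q_{T_1}^*(\delta)+C_0T.\tag{15}$$

**Proof.** *Construction.* The new policy runs a private simulation of $\Pi$. A *plan* specifies all speeds in one block. We keep two kinds of first-in, first-out lists:

- a *price list* for each configuration $\boldsymbol n$, initially empty;
- a *plan list* for each pair $(\boldsymbol n,\boldsymbol p)$, initially holding $c$ all-zero plans.

Frame $k$ is handled as follows.

1. At time $kT$, advance the simulation block by block. When $\Pi$ requests $\boldsymbol n$, remove the first entry $\boldsymbol p$ of the price list of $\boldsymbol n$. Simulate the block with this price and with the recorded real arrivals that have the same slot numbers. Append the resulting plan to list $(\boldsymbol n,\boldsymbol p)$. Pause when the requested price list is empty.
2. Use the pending request $\boldsymbol n$ for the whole real frame. In each real block, observe $\boldsymbol p$ and append it to the price list of $\boldsymbol n$. Then remove and execute the first plan of list $(\boldsymbol n,\boldsymbol p)$.
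3. In real slot $t$, route the amounts actually moved in simulated slot $t-KT$. The simulation is empty and idle at negative times.

*The construction is well defined.* A price list is refilled only when empty, so it holds at most $c$ entries. The length of plan list $(\boldsymbol n,\boldsymbol p)$ plus the number of entries $\boldsymbol p$ in the price list of $\boldsymbol n$ always equals $c$. Before each real block, the price list in use has at most $c-1$ entries, so a plan is available.

The number of real blocks minus the number of simulated blocks equals the number of stored prices. Thus the simulated time $t_k$ reached in step 1 satisfies

$$kT-(K-1)T\le t_k\le kT.\tag{16}$$

The upper bound shows that step 1 uses only past arrivals. The lower bound shows that step 3 uses only slots already simulated.

*The simulation has the correct law.* Condition on all arrivals and on the random seed of $\Pi$. Take an independent table $Y(\boldsymbol n,m)$ of i.i.d. price vectors, and let the $m$th real block run under $\boldsymbol n$ have price $Y(\boldsymbol n,m)$.

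Each real configuration is a function of earlier real prices. Prescribing the first $\ell$ real prices therefore prescribes $\ell$ specific, distinct table entries. Hence the real prices are i.i.d., and the table is a valid realization of the model.

By the first-in, first-out rule, the $m$th simulated block under $\boldsymbol n$ also reads $Y(\boldsymbol n,m)$. Each simulated configuration is a function of earlier simulated prices, so the same argument applies. The simulated prices are thus i.i.d. and independent of the arrivals and the seed.

*Cost.* Apart from the initial plans, every executed plan was produced for the same configuration and price, and costs exactly what it cost in the simulation. At most $K|\mathcal P|c$ plans are initial, and at most that many are waiting. The real cost up to $kT$ and the simulated cost up to $t_k$ therefore differ by at most $K|\mathcal P|Tf_{max}$. By (16), the average costs agree.

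*Backlog.* Each real front-end backlog at time $t$ equals the simulated one at time $t-KT$ plus the arrivals of the last $KT$ slots. In particular, all transfers in step 3 are carried out in full.

Let $X_j(t)$ and $X_j^\Pi(t)$ be the real and simulated cumulative offered services. The difference $X_j^\Pi(t_k)-X_j(kT)$ is the service stored in plan lists, so it lies in $[0,K|\mathcal P|TS_j]$. For $t$ in frame $k$, (16) then gives

$$-(K+1)TS_j\le X_j^\Pi(t-KT)-X_j(t)\le K|\mathcal P|TS_j.$$

By Lemma 2, the real backlog of cluster $j$ exceeds the delayed simulated backlog by at most $3K|\mathcal P|TS_j$. Summing over queues proves the backlog bound.

Finally, the left inequality in (15) holds because every policy with frame length $T$ is also a policy with frame length $T_1$. □

In particular, if $Q_{T_1}^*(\delta)\to\infty$ as $\delta\to0$, then $Q_T^*(\delta)/Q_{T_1}^*(\delta)\to1$ whenever $T=o(Q_{T_1}^*(\delta))$. Slow activation then leaves even the leading constant of the optimal trade-off unchanged.

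### 5.3 The Impact of the Frame Length on a Given System

For a configuration $\boldsymbol n$, restrict (5) by allowing only modes with $n_j$ servers at cluster $j$, and by replacing $S_j$ with $n_jb_{max}$. Let $f_{\boldsymbol n}$ be the resulting value, which is infinite if the program is infeasible. Let $\Lambda_{\boldsymbol n}$ be the set of nonnegative arrival rate vectors for which it is feasible.

We say that $\boldsymbol n$ *has slack* if $\boldsymbol\lambda+\eta\boldsymbol1\in\Lambda_{\boldsymbol n}$ for some $\eta>0$. Define

$$\delta_0=\min_{\boldsymbol n}f_{\boldsymbol n}-f^*,\qquad\delta_1=\min_{\boldsymbol n\text{ has slack}}f_{\boldsymbol n}-f^*.$$

By (4), $0\le\delta_0\le\delta_1<\infty$.

**Theorem 5 (Growth in the Frame Length).** *Fix a system of Section 2, including $T_1$.*

*(a) If $0<\delta'<\delta_0$, then $Q_T^*(\delta)=\Theta(Q_{T_1}^*(\delta)+T)$, uniformly in $T$ and $0<\delta\le\delta'$.*

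*(b) If $\delta_0<\delta<\delta_1$ and the covariance matrix of $\boldsymbol A(t)$ is nonsingular, then $Q_T^*(\delta)=\Theta(\sqrt T)$.*

*(c) If $\delta>\delta_1$, then $\sup_TQ_T^*(\delta)<\infty$.*

*The constants in (b) and (c) may depend on $\delta$.*

All three cases occur. Take $M=1$, $n\in\{0,1,2\}$, $b_{max}=1$, $P=n$, price 1, $\mathcal R=[0,2]$ and nonconstant arrivals. If $\lambda=1/2$, then $\delta_0=\delta_1=1/2$. If $\lambda=1$, then $\delta_0=0$ and $\delta_1=1$.

**Lemma 6.** *Under any policy, condition on frame $k$ using configuration $\boldsymbol n$. Let $g$ be its expected cost per slot, and let $w$ be the expected average of $W(kT+1),\dots,W(kT+T)$. The following hold with constants $a>0$ independent of the policy, $k$ and $T$.*

*(i) For each $\phi<f_{\boldsymbol n}$, either $g\ge\phi$ or $w\ge aT$.*

*(ii) If $\boldsymbol n$ has no slack and the arrival covariance is nonsingular, then $w\ge a\sqrt T$.*

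**Proof.** The conditioning does not change the law of the frame's arrivals and prices.

(i) Relax the restricted program to $\sum_jx_{ij}\ge\lambda_i-\eta$ and $\sum_ix_{ij}\le r_j+\eta$, keeping $0\le r_j\le n_jb_{max}$. By compactness, its value is at least $\phi$ for some $\eta\in(0,S]$.

If $\mathbb EW(kT+T)\le\eta T$, the expected frame averages are feasible for this relaxation, as in Lemma 1. Then $g\ge\phi$. Otherwise, since $\sum_i\lambda_i\le S$, we have $\mathbb EW(kT+T-h)\ge[\eta T-hS]^+$ for $0\le h<T$. Averaging gives $w\ge\eta^2T/(2S)$.

(ii) The convex, downward closed set $\Lambda_{\boldsymbol n}$ does not meet $\boldsymbol\lambda+(0,\infty)^M$. By separation, there is a probability vector $\boldsymbol v$ with $\boldsymbol v\cdot\boldsymbol\lambda'\le\boldsymbol v\cdot\boldsymbol\lambda$ for all $\boldsymbol\lambda'\in\Lambda_{\boldsymbol n}$.

Let $\hat A_i$ and $x_{ij}$ be the total arrivals and transfers in the first $h$ slots of the frame. Then

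$$\sum_jx_{ij}\ge\hat A_i-Q_i^F(kT+h),\qquad\sum_ix_{ij}\le hn_jb_{max}+Q_j^B(kT+h).$$

Reduce column $j$ of $(x_{ij})$ by a total of at most $Q_j^B(kT+h)$, so that its sum is at most $hn_jb_{max}$. The new row sums, divided by $h$, form a vector in $\Lambda_{\boldsymbol n}$. Taking the inner product with $\boldsymbol v$ gives

$$W(kT+h)\ge[\boldsymbol v\cdot(\hat{\boldsymbol A}-h\boldsymbol\lambda)]^+.$$

Inside the brackets is a sum of $h$ bounded, centered, i.i.d. variables of positive variance. The expected positive part is positive for each $h$, and the central limit theorem then bounds it below by a constant times $\sqrt h$ for all $h\ge1$. Average over $h$. □

**Proof of Theorem 5.** (a) Choose $\phi\in(f^*+\delta',f^*+\delta_0)$. There are finitely many configurations, so Lemma 6(i) gives $g/\phi+w/(aT)\ge1$ for all of them with a single $a>0$. Averaging over configurations and frames, any policy with gap at most $\delta'$ satisfies

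$$\overline Q\ge aT\Big(1-\frac{f^*+\delta'}\phi\Big).$$

Together with (15), this proves (a).

(b) Choose $\phi\in(f^*+\delta,f^*+\delta_1)$. Apply Lemma 6(i) to configurations with slack and Lemma 6(ii) to the others. Then $g/\phi+w/(a\sqrt T)\ge1$ for every configuration, and averaging gives the lower bound.

For the upper bound, note that any feasible point of a restricted program can be implemented by drawing routing vectors and modes independently in each block with the required means. The block increments of each queue are then independent and bounded, with nonpositive means.

Implement in this way an optimal point for a configuration with $f_{\boldsymbol n}=f^*+\delta_0$. Fix an integer $m\ge f_{max}/(\delta-\delta_0)$. In every $m$th frame, instead run all servers at full speed and route with mean $\boldsymbol x^\epsilon$. The average cost is at most $f^*+\delta$.

The mean block increments are bounded above by the periodic sequence that equals $-\epsilon T_1/\sqrt T$ in these special frames and 0 elsewhere. This sequence has average $-\rho$, where $\rho=\epsilon T_1/(m\sqrt T)$, and its centered partial sums are at most $\epsilon\sqrt T$ in absolute value. Lemma 5, with $\sigma^2=O(1)$ and $H=\epsilon\sqrt T$, gives $\overline Q=O(\sqrt T)$.

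(c) Take a configuration with slack and $f_{\boldsymbol n}=f^*+\delta_1$. Slightly scale down a routing for $\boldsymbol\lambda+\eta\boldsymbol1$, and set $r_j=n_jb_{max}$. This makes the flow constraints strict at every front end and at every cluster with $n_j>0$. The other clusters receive no work.

Mix a small weight of this point into an optimal one, keeping the cost below $f^*+\delta$, and implement the mixture as in (b). Lemma 5 gives a finite backlog. This policy never changes its configuration, so it is feasible for every $T$. □

## 6 Related Work

The closest work is that of Yao et al. [1], which supplies the model and the bound improved here. CARRY's routing and planning steps use max-weight scheduling [3] and the drift-plus-penalty method [4].

Other work limits reconfiguration in different ways. Krishnasamy et al. [5] resample base station activations at a slow rate and prove stability with near-optimal cost. Wang et al. [6] obtain an $[O(1/V),O(V)]$ trade-off under reconfiguration delay and cost, with a constant in the cost gap that depends on these overheads. Liu et al. [7] couple slow provisioning with fast scheduling in an episodic learning model. Talpur and Sarhangian [8] study sensitivity to the review period in multiclass scheduling through a fluid approximation. Our results differ in giving a cost gap that is free of the frame length, together with matching backlog bounds. We are not aware of an earlier result of this kind for the model of [1].

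On a single time scale, structural assumptions yield square-root and logarithmic trade-offs [9], [10], [11], [12]. Theorem 4 complements this line of work: any such guarantee established for the present model with frame length $T_1$ holds for every $T$, with $O(T)$ added to the backlog. Backlog of order $1/\delta$ at a corner of the cost function is a known single-queue phenomenon [13]. The first center in Theorem 3 is an instance of it, with the dependence on $T_1$ made explicit.

Several of our tools have precedents. Following a continuous plan by discrete actions with bounded cumulative error is classical [14], [15], and Valls and Leith [16] used it in queueing control. Lemma 3 is an argument of this type that also accounts for cost. The price lists in Theorem 4 adapt the buffering reduction of Joulani et al. [17] for bandits with delayed feedback. The plan lists are added because speeds must respond to the real price before the simulated policy has seen it.

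## 7 Conclusions

In the two-time-scale model of [1], slow server activation costs at most an additive $O(T)$ backlog. CARRY replaces the order $T/\delta$ by the worst-case optimal order $T_1/\delta+T$, and the conversion theorem extends the additive penalty to every system and every policy in the i.i.d. model.

The results have several limitations: 1) the constant $C_0$ in Theorem 4 can be exponential in $M$, unlike the constant $4S$ in Theorem 1; 2) the Markov policy needs the statistics; 3) Theorem 5 does not cover the two threshold values of $\delta$; and 4) we have not analyzed backlog estimation errors or evaluated CARRY on traces.
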